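# On the Number of Proxies a Coherent Electorate Needs: Lower Bounds for Delegation with Incomplete Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proxy voting model of Amanatidis, Filos-Ratsikas, Lazos, Markakis and Papasotiropoulos, voters know their opinion on only some proposals. They delegate to a proxy whose agreements with them exceed the disagreements by at least $k$. For coherent instances, where all voters know the same proposals, those authors show that one proxy approximates the optimal approval score within $3(k+2)/2$ and that $2^{k+1}$ proxies elect an optimal proposal. We determine how far these guarantees can be improved.

For all $k\ge1$ and $1\le\lambda<2^k$, we construct coherent instances showing that $\lambda$ proxies cannot guarantee a ratio below an explicit quantity $\Phi(k,\lambda)$. On coherent instances, under the model's assumptions of informed proxies and favorable tie-breaking, this bound is tight up to an absolute additive constant. For large $k$ it is exact up to $\lambda=2^{\Omega(\sqrt k\log k)}$. The best ratio for one proxy is $\max\{3,k+2\}$, and a constant ratio requires $2^{\Omega(k)}$ proxies. For $k\ge4$, an optimal proposal can always be elected with $2^k$ proxies, while $2^k-1$ proxies cannot guarantee even a 2-approximation.

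**Keywords:** Computational Social Choice; Proxy Voting; Incomplete Preferences; Lower Bounds

## 1 Introduction

When an election offers more proposals than anyone can read, a proposal that every voter would support may receive no votes at all. Treasury votes in blockchain systems are a typical example. One response is to let voters hand their votes to better-informed representatives. A voter, however, can judge a representative only on the proposals that she has studied herself. A representative who wants to promote an overlooked proposal must therefore first win trust on the other ones.

Amanatidis et al. (2023) formalized this tension. They showed that a single representative can be nearly useless in general. They also identified *coherence*, meaning that all voters have studied the same proposals, as a condition under which delegation helps. Their guarantees for coherent instances concern two extremes: one representative, and exponentially many. We study the whole range between them.

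### 1.1 Our Setting and Contribution

One proposal is to be elected by approval voting. Up to $\lambda$ *delegation representatives* (dReps) advertise ballots, and a parameter $k$ measures how reluctant voters are to follow them. The case $k=0$ is called *majority agreement*. We keep the "best-case scenario" of Amanatidis et al.: the dReps know all preferences, they cooperate, and ties favor the better proposal. Our question is:

*What is the best approximation ratio $\rho(k,\lambda)$ that $\lambda$ dReps can guarantee on all coherent instances with parameter $k$?*

**Our Results.** Our main construction proves $\rho(k,\lambda)\ge\Phi(k,\lambda)$ for $1\le\lambda<2^k$, where $\Phi$ is given in Definition 2 (Theorem 2). The instances have only $k+2$ proposals. They work however ties are broken and however voters choose among acceptable dReps.

We then show that no coherent instance is much worse. Equality holds if $\lambda\le(k+3)/4$, and also if $k$ is large and $\lambda\le2^{c\sqrt k\log k}$ for an absolute constant $c>0$ (Theorem 4). For all $\lambda<2^k$ we have $\rho\le\Phi+O(1)$ (Theorem 5), and the additive term cannot be removed when voters choose adversarially among acceptable dReps (Proposition 6). Theorems 1 and 3 treat the two ends of the range.

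The table lists the consequences. Asymptotics are for $k\to\infty$, and $H$ is the binary entropy function on $[0,1/2]$.

| Number of dReps | $\rho(k,\lambda)$ |
|---|---|
| $\lambda=1$ | exactly $\max\{3,k+2\}$ |
| $1\le\lambda\le(k+3)/4$ | exactly $\frac{k+1}2+\frac{k+3}{2\lambda}$ |
| $\lambda=\lfloor k^a\rfloor$, fixed non-integer $a>0$ | $(1+o(1))\,k/(\lceil a\rceil+1)$ |
| $\lambda=\lfloor2^{ck}\rfloor$, fixed $0<c<1$ | $1/H^{-1}(c)+O(1)$, with an absolute constant |
| $1\le\lambda<2^k$ | at least $3-\lambda/2^k$ |
| $\lambda\ge2^k$ and $k\ge4$ | exactly $1$ |

Thus polynomially many dReps improve on a single one by only a constant factor. For $k\ge4$, guaranteeing a 2-approximation takes as many dReps as guaranteeing the optimum.

### 1.2 Related Work

The closest work is Amanatidis et al. (2023), whose arXiv numbering we use. In our notation they prove:

- $1.6\le\rho(0,1)\le3$ (Theorem 4 and Corollary 1);
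- $\rho(k,1)\le3(k+2)/2$ (Theorem 3);
- $\rho(k,2^{k+1})=1$ (Theorem 11).

The construction in their Theorem 8 gives a lower bound for one dRep that is linear in $k$, with a smaller constant than ours. For several dReps, their lower bound is a factor of 2 for $\lambda\le2^{k-1}$, and it needs adversarial tie-breaking (Proposition 6). They leave the sharpening of their bounds open, and we know of no published improvement. We borrow three devices from their examples: a hidden proposal that everyone approves, a threshold that forces exact agreement, and a direct voter who lifts a rival one vote above the hidden proposal.

Dargaj et al. (2026) classify the computational complexity of attracting all voters under an agreement threshold. Their objective is representation, whereas ours is the quality of the winner. Cohensius et al. (2017) and Anshelevich et al. (2021) study proxies in metric models, and Halpern et al. (2023) study committees chosen from incomplete votes.

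Our extremal profiles fill the levels of the Boolean lattice from the bottom, as in the work of Katona (1966) on separating systems. The covering code in Theorem 3 is a standard extension of the Hamming code (Graham and Sloane, 1985; Cohen et al., 1997). One step of Theorem 5 uses ball growing, an idea that goes back to Awerbuch (1985).

## 2 Election Framework and Definitions

We recall the model of Amanatidis et al., restricted to coherent instances.

**Proposals and Voters.** Each of $n$ voters has intrinsic approval preferences over a finite set of proposals. The *intrinsic score* of a proposal is the number of voters who approve it, and an *optimal* proposal maximizes this score. All voters know their preferences on the same *revealed set* $R$, of size $\ell\ge k$. The other proposals are *hidden*. A voter's *ballot* is the set $x\subseteq R$ of revealed proposals that she approves.

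We write $\oplus$ for symmetric difference, and
$$d(x,y)=|x\oplus y|,\qquad B(x,a)=\{y\subseteq R:d(x,y)\le a\},\qquad V(m,a)=\sum_{i\le a}\binom mi .$$

**dReps and the Agreement Threshold.** A dRep advertises a set $t$ of proposals, which may include hidden ones. It *attracts* the ballot $x$ if $d(x,t\cap R)\le s$, where
$$s=\lfloor(\ell-k)/2\rfloor,\qquad\text{so that}\qquad \ell\in\{k+2s,\,k+2s+1\}.$$
A *delegation* assigns each attracted voter to one of the dReps that attract her, and she then votes for the proposals of that dRep. Every other voter votes for her own ballot. A proposal with the most votes wins, with ties broken by intrinsic score.

**Definition 1.** A set of dReps achieves a $\rho$-approximation if, under every delegation, the winner's intrinsic score is at least $1/\rho$ times the optimum. We let $\rho(k,\lambda)$ be the infimum of all $\rho\ge1$ such that every coherent instance with parameter $k$ has a set of at most $\lambda$ dReps achieving a $\rho$-approximation.

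Throughout, $\lambda\ge1$. The numbers of voters and proposals are unrestricted.

**Blocked Instances.** The following normalization is used in all upper bounds. Let $w$ be an optimal proposal. If $w\in R$, direct voting elects an optimal proposal. If all ballots are empty and $w\notin R$, the dRep $\{w\}$ does so.

In the remaining case, let $p>0$ be the largest score of a revealed proposal. Define the *mass* $\mu(x)$ as the number of voters with ballot $x$, divided by $p$. Every *marginal* $\mu(\{x:j\in x\})$ is at most 1, so
$$\sum_x\mu(x)\,|x|\le\ell. \tag{1}$$
Direct voting has ratio at most $n/p$, which is the total mass $\|\mu\|$.

The dReps in our upper bounds approve $w$ and no other hidden proposal, so we identify them with subsets of $R$. An instance in this remaining case is *blocked* if no set of at most $\lambda$ such dReps elects an optimal proposal under every delegation. To bound $\rho(k,\lambda)$ from above, it suffices to bound $\|\mu\|$ on blocked instances.

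Given a set $D$ of dReps and $j\in R$, call a ballot $x$ *$j$-safe* if it is attracted by $D$, and either $j\in x$ or no dRep attracting $x$ contains $j$. In particular, a ballot that is attracted, and only by subsets of itself, is $j$-safe for every $j$.

**Lemma 1.** In a blocked instance, for every $D$ with $|D|\le\lambda$ there is a $j\in R$ such that the $j$-safe ballots have mass less than 1.

*Proof.* Consider the number of votes for $w$ minus the number for $j$. A voter with ballot $x$ contributes at least $\mathbf 1[x\text{ is }j\text{-safe}]-\mathbf 1[j\in x]$. Indeed, a direct voter contributes $-\mathbf 1[j\in x]$. A delegating voter contributes at least 0, and contributes 1 if $x$ is $j$-safe and $j\notin x$.

If the $j$-safe mass were at least 1 for every $j$, then $w$ would have the most votes, possibly in a tie, under every delegation. An optimal proposal would then win. ∎

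**Lemma 2.** In a blocked instance:

(a) $\mu(B(\emptyset,s))<1$;

(b) $\|\mu\|<3+\frac{k-1}{s+1}$;

(c) $\mu(B(t,s))<3$ for every $t\subseteq R$.

*Proof.* Part (a) is Lemma 1 for $D=\{\emptyset\}$. By (1), the ballots of size greater than $s$ have mass at most $\frac{\ell}{s+1}\le2+\frac{k-1}{s+1}$, which gives (b).

For (c), let $t\neq\emptyset$. Summing the marginals over $t$ shows that the ballots with $|x\cap t|\ge|t|/2$ have mass at most 2. Any other $x\in B(t,s)$ satisfies $|x|\le|t\setminus x|+|x\setminus t|\le s$, so (a) applies. ∎

## 3 Theoretical Findings

We first settle the case of one dRep. In particular, the factor 3 that Amanatidis et al. obtain for majority agreement cannot be improved.

**Theorem 1.** For every $k\ge0$, we have $\rho(k,1)=\max\{3,k+2\}$.

*Proof.* The upper bound is Lemma 2(b). Each lower-bound instance has a single hidden proposal $w$, which all voters approve. Let $T$ be a large integer.

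For $k\ge1$, take $\ell=k+1$, so $s=0$. Create $T$ voters with the empty ballot, $T$ voters for each singleton, and one voter with ballot $R$. A dRep attracts at most $T$ voters, while each revealed proposal receives $T+1$ votes. So $w$ loses, and the ratio $((k+2)T+1)/(T+1)$ tends to $k+2$.

For $k=0$, take $\ell=2s+1$ with $s\ge1$, and put $q=T\binom{2s}s$. Create:

- $T$ voters for each ballot of size $s+1$;
- $q-4^s$ voters with the empty ballot;
- one further voter for each subset of $R$.

Every revealed proposal has intrinsic score $q+4^s$, and $n=(3-\frac1{s+1})q+4^s$.

Suppose that the dRep $t$ approves some $j\in R$. The ballot $(R\setminus t)\cup\{j\}$ is at distance $2s>s$ from $t\cap R$, so it is cast directly. Then $j$ receives more votes than $w$.

Suppose instead that $t\cap R=\emptyset$. Since $V(\ell,s)=4^s$, the dRep attracts exactly $q$ voters, while each revealed proposal receives more than $q$ direct votes.

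So $w$ always loses, as it does without a dRep. Letting $T\to\infty$ and then $s\to\infty$ gives the bound 3. ∎

### 3.1 Multiple dReps

Two dReps already defeat the first instance above, by copying two different singletons. To resist $\lambda$ dReps, the electorate must be spread over many ballots. To keep the revealed scores low, those ballots must be small. The following quantity describes the best compromise.

For real $r>0$, let
$$W(r)=\sum_{i=0}^{k+1}\binom{k+1}i\Big(1-\frac ir\Big)_+,$$
where $u_+=\max\{u,0\}$. This function is continuous and nondecreasing, and $W(k+1)=2^k$.

**Definition 2.** Let $k\ge1$ and $1\le\lambda<2^k$. Let $h\in\{1,\dots,k\}$ be determined by
$$V(k,h-1)\le\lambda<V(k,h).$$
Let $r^*$ be the smallest real number $r\ge h+1$ with $W(r)\ge\lambda$. We set
$$\Phi(k,\lambda)=\frac{k+1}{r^*}+\frac{W(r^*)}{\lambda}.$$

Call a nonnegative mass function on the subsets of a $(k+1)$-element set *$\lambda$-spread* if every marginal is at most 1 and any $\lambda$ distinct sets have total mass at most 1.

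**Lemma 3.** Let $k\ge1$ and $1\le\lambda<2^k$. The largest total mass of a $\lambda$-spread function is $\Phi=\Phi(k,\lambda)$. It is attained by a rational function whose marginals all equal 1. Moreover,
$$\max\Big\{\frac{k+1}{h+1},\ 3-\frac{\lambda}{2^k}\Big\}\le\Phi\le\frac{k+1}h+1. \tag{2}$$

*Proof.* Let $\mu$ be $\lambda$-spread, fix $r>0$, and put $y_x=(1-|x|/r)_+$. Since $1\le|x|/r+y_x$,
$$\|\mu\|\le\frac{k+1}r+\sum_x\mu(x)y_x. \tag{3}$$
Equality holds if all marginals equal 1 and $\mu$ is supported on sets of size at most $r$.

Let $\Lambda=\max\{1,W(r)/\lambda\}$. The numbers $y_x/\Lambda$ lie in $[0,1]$ and sum to at most $\lambda$. Hence $\sum_x\mu(x)y_x/\Lambda$ is at most the sum of the $\lambda$ largest masses, which is at most 1. Therefore
$$\|\mu\|\le\frac{k+1}r+\max\Big\{1,\frac{W(r)}\lambda\Big\}. \tag{4}$$
Taking $r=r^*$ gives $\|\mu\|\le\Phi$.

Define $\mu_1$ by giving mass $1/\lambda$ to each set of size at most $h$ and mass $\theta/\lambda$ to each set of size $h+1$, where
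$$\theta=\big(\lambda-V(k,h-1)\big)\Big/\binom kh\in[0,1).$$
An element lies in $V(k,h-1)$ sets of the first kind and $\binom kh$ sets of the second. So all marginals equal 1, and $\mu_1$ is $\lambda$-spread. Equality in (3) gives
$$\|\mu_1\|=\frac{k+1}{h+1}+\frac{W(h+1)}\lambda,$$
which is $\Phi$ if $r^*=h+1$.

If $r^*>h+1$, then $W(r^*)=\lambda$. Put $a=\lfloor r^*\rfloor$ and $q=V(k,a-1)>\lambda$. Define $\mu_2$ by giving mass $1/q$ to each set of size at most $a$, and additional mass $1-\lambda/q$ to $\emptyset$. This function is $\lambda$-spread with all marginals equal to 1. Equality in (3) gives
$$\|\mu_2\|=\frac{k+1}{r^*}+\frac{W(r^*)}q+1-\frac\lambda q=\Phi.$$

It remains to prove (2). The first lower bound follows from $\Phi\ge\|\mu_1\|$. For the second, give mass $2^{-k}$ to every set and additional mass $1-\lambda/2^k$ to $\emptyset$; this is again $\lambda$-spread. The upper bound is (4) with $r=h$, because
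$$W(h)\le\sum_{i<h}\binom{k+1}i\Big(1-\frac i{k+1}\Big)=V(k,h-1)\le\lambda.\qquad∎$$

**Theorem 2.** Let $k\ge1$, $1\le\lambda<2^k$ and $\varepsilon>0$. There is a coherent instance with $k+2$ proposals in which every set of at most $\lambda$ dReps has approximation ratio greater than $\Phi(k,\lambda)-\varepsilon$. This holds under every delegation and every tie-breaking rule.

*Proof.* Take $\ell=k+1$ and one hidden proposal $w$ that everyone approves. Let $\mu$ be the maximizer from Lemma 3, and let $T$ be a large multiple of its denominators. Create $T\mu(x)+1$ voters with ballot $x$, for each $x\subseteq R$.

Since $s=0$, a voter delegates only to a dRep that copies her ballot on $R$. Every revealed proposal therefore receives exactly its intrinsic score $T+2^k$. The dReps attract at most $\lambda$ distinct ballots, so $w$ receives at most $T+\lambda<T+2^k$ votes and loses. The ratio is
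$$\frac{T\Phi+2^{k+1}}{T+2^k},$$
which tends to $\Phi$ as $T\to\infty$. ∎

By (2), this lower bound exceeds 2 all the way up to $\lambda=2^k-1$. For $k\ge4$, one more dRep eliminates the loss.

**Theorem 3.** For $k\ge4$, we have $\rho(k,2^k)=1$ and $\rho(k,2^k-1)>2$.

*Proof.* The second statement follows from Theorem 2 and (2). For the first, we show that no instance is blocked when $\lambda=2^k$.

If $s=0$, choose a proposal with marginal 1, and let $D$ consist of the $2^{\ell-1}\le2^k$ ballots containing it. These ballots have mass 1 and are $j$-safe for all $j$, so Lemma 1 applies.

If $s\ge1$, we attract every voter, so that $w$ receives $n$ votes. Identify sets with binary words. The Hamming code of length 7 is linear, has 16 words, and has a word within distance 1 of every word of length 7. It also contains a word of weight 3 whose last bit is 1. Extend each codeword to length $2s+5$ by writing its last bit $2s-1$ times.

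We claim that every word $(y,z)\in\{0,1\}^6\times\{0,1\}^{2s-1}$ is within distance $s$ of an extended codeword. Let $b$ be the majority bit of $z$, and let $a\le s-1$ be the number of minority bits. Choose a codeword $c$ within distance 1 of $(y,b)$.

- If $c$ ends in $b$, its extension is at distance at most $1+a\le s$.
- If $c=(y,1-b)$ and $a=s-1$, its extension is at distance $2s-1-a=s$.
- If $c=(y,1-b)$ and $a\le s-2$, add the weight-3 word to $c$. The extension of the result is at distance $2+a\le s$.

Appending all patterns on $k-4$ further coordinates gives $2^k$ dReps that attract every ballot when $\ell=k+2s+1$. When $\ell=k+2s$, delete one coordinate. ∎

### 3.2 Tightness of the Lower Bound

When $s=0$, the dReps can copy any $\lambda$ ballots, and these are then $j$-safe for all $j$. So a blocked instance is $\lambda$-spread, after adding an unused element if $\ell=k$. Lemma 3 gives
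$$\|\mu\|\le\Phi(k,\lambda)\quad\text{for every blocked instance with }s=0\text{ and }\lambda<2^k. \tag{5}$$

When $s\ge1$, voters are easier to attract. But a dRep may now cast their votes for rivals that they reject, and a new dRep may take voters away from a more useful one. The next two theorems limit the damage.

**Theorem 4.** Let $k\ge1$ and $1\le\lambda<2^k$. Then $\rho(k,\lambda)=\Phi(k,\lambda)$ in each of the following cases:

(a) $\lambda\le(k+3)/4$, where $\Phi(k,\lambda)=\frac{k+1}2+\frac{k+3}{2\lambda}$;

(b) $50(h+1)^2\le k$.

For large $k$, case (b) covers all $\lambda<V(k,\lfloor\sqrt{k/50}\rfloor-1)=2^{\Theta(\sqrt k\log k)}$.

*Proof.* By Theorem 2 and (5), it suffices to prove $\|\mu\|\le\Phi$ for blocked instances with $s\ge1$.

In case (a), we have $h=1$ and $W(2)=(k+3)/2\ge\lambda$, which gives the formula. Lemma 2(b) yields $\|\mu\|<(k+5)/2\le\Phi$.

In case (b), we may assume $\lambda\ge2$ by case (a). We prove $\|\mu\|\le k/(h+1)$, which suffices by (2). If $s>h$, Lemma 2(b) gives $\|\mu\|<3+k/(h+2)\le k/(h+1)$. So let $1\le s\le h$. Then for all $i\le h$,
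$$\binom\ell i\Big/\binom ki\le\exp\Big(\frac{h(2h+1)}{k-h}\Big)\le e^{1/25}<1.1. \tag{6}$$

**Claim 1.** The ballots of size less than $h+s$ have mass at most $4s+3$.

*Proof of Claim 1.* Fix a residue $c$ modulo $2s+1$. Let $D_c$ consist of the sets whose size is at most $h-1$ and congruent to $c$. Let $X_c$ consist of the ballots with $s\le|x|<h+s$ and $|x|-s\equiv c$.

Every $x\in X_c$ is attracted by $D_c$. A dRep attracting $x$ has size between $|x|-s$ and $|x|+s$. If it belongs to $D_c$, its size must be $|x|-s$, and so it is a subset of $x$.

By (6), $|D_c|\le1.1\,V(k,h-1)\le2\lambda$. Split $D_c$ into two parts of size at most $\lambda$ and apply Lemma 1 to each. This gives $\mu(X_c)<2$. Now sum over $c$, and use Lemma 2(a) for the ballots of size below $s$. ∎

**Claim 2.** The ballots of size $h+s$ have mass at most $\frac{2k}{3(h+1)}$.

*Proof of Claim 2.* Draw $\lambda$ dReps independently and uniformly from the sets of size $h$. Such a set attracts a ballot of size $h+s$ exactly when it is a subset of that ballot. Each of these ballots has at least $h+1$ subsets of size $h$.

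We have $\lambda/\binom kh\ge2/k$. For $h=1$ this follows from $\lambda\ge2$, and for $h\ge2$ from $\lambda\ge\binom k{h-1}$. By (6) and $(h+1)/k\le1/100$, each ballot of size $h+s$ is attracted with probability at least
$$1-\exp\Big(-\frac{2(h+1)}{1.1\,k}\Big)\ge\frac{3(h+1)}{2k}.$$
By Lemma 1, the attracted ballots of this size always have mass less than 1. Taking expectations proves the claim. ∎

Put $L=h+s+1$. Summing $L\le|x|+(L-|x|)_+$ against $\mu$ and using (1) and the two claims, we get
$$L\|\mu\|\le\ell+L(4s+3)+\frac{2k}{3(h+1)}\le k+14s(h+1)+\frac{2k}{3(h+1)}.$$
Here we used $\ell\le k+3s$, $L\le2h+1$ and $4s+3\le7s$. Since $14(h+1)\le\frac k{3(h+1)}$ and $s\ge1$, the right-hand side is at most $k+\frac{sk}{h+1}=\frac{Lk}{h+1}$. ∎

For larger $\lambda$, the loss of order $s$ in Claim 1 is too expensive. The next proof replaces it by a constant, which we do not optimize.

**Theorem 5.** There is an absolute constant $c_0$ such that, for all $k\ge1$ and $1\le\lambda<2^k$,
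$$\Phi(k,\lambda)\le\rho(k,\lambda)\le\Phi(k,\lambda)+c_0.$$

*Proof.* The lower bound is Theorem 2. Since $\rho(k,\lambda)\le\rho(k,1)=k+2$, we may assume that $k$ exceeds a large absolute constant. By Theorem 4, we may also assume $50(h+1)^2>k$. Put
$$g=\min\{h-1,\lfloor k/1024\rfloor\}.$$
Then $g\to\infty$ with $k$, uniformly in $\lambda$, and $\lambda\ge\binom kg\ge k$. Since $k/h-k/(h+1)<100$, (2) gives $k/(g+1)\le\Phi+1024$.

Consider a blocked instance. If $s=0$, use (5). If $s\ge g$, Lemma 2(b) gives $\|\mu\|<3+k/(g+1)$. So assume $1\le s<g$, which implies $s/\ell\le2^{-10}$. By (1), the ballots of size greater than $g$ have mass at most $\ell/(g+1)\le k/(g+1)+2$. It remains to show that the other ballots have mass less than $K=200$.

Suppose not. Choose $\nu\le\mu$ of total mass exactly $K$, supported on ballots of size at most $g$. From now on, masses refer to $\nu$ and ballots lie in its support. Set
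$$b=\begin{cases}3&\text{if }s\le\sqrt\ell,\\ 1/\ln\ell&\text{otherwise.}\end{cases}$$
Call a set $t\subseteq R$ *light* if $\nu(B(t,s))\le b$. Call a ballot $x$ *good* if at least half of the sets in $B(x,s)$ are light, and *bad* otherwise. We contradict Lemma 1 in each of two cases.

**Case 1: the good ballots have mass at least $K/2$.** Include each light set of size at most $g+s$ in $D$ independently with probability $1/V(\ell,s)$.

*The set $D$ is small.* Since $g+s\le\ell/3$,
$$\mathbb E|D|\le\frac{2\binom\ell{g+s}}{\binom\ell s}=\frac{2\binom{\ell-s}g}{\binom{g+s}s}\le\frac{2\cdot2^{s+1}\binom kg}{(g+1)2^{s-1}}\le\frac{8\lambda}{g+1}.$$
For the numerator we used $\ell-s\le k+s+1$ and $\binom{m+1}g\le2\binom mg$ for $m\ge2g$. For the denominator we used $\binom{g+s}s=\prod_{i=1}^s(1+g/i)$. So $|D|\le\lambda$ with probability $1-o(1)$.

*It attracts a large mass.* Let $Y\le K$ be the attracted mass. A good ballot is attracted with probability at least $1-e^{-1/2}>1/3$. Hence $\mathbb EY\ge K/6$, and so $\Pr[Y\ge K/12]\ge1/11$.

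*Little of this mass is unsafe.* The attracted ballots that are not $j$-safe have mass at most
$$S_j=\sum_{t\in D:\,j\in t}\nu(\{x\in B(t,s):j\notin x\}).$$
This is a sum of independent variables in $[0,b]$. A uniform member of $B(x,s)$ differs from $x$ at $j$ with probability at most $s/\ell$, so $\mathbb ES_j\le Ks/\ell$. The Chernoff bound $\Pr[S_j\ge u]\le(e\,\mathbb ES_j/u)^{u/b}$ gives
$$\Pr[S_j\ge K/24]\le(66s/\ell)^{K/(24b)}.$$
If $s\le\sqrt\ell$, this is at most $(66/\sqrt\ell)^{200/72}$. Otherwise the base is below $1/e$, and the bound is at most $\ell^{-200/24}$. Both quantities are $o(1/\ell)$.

So with positive probability $|D|\le\lambda$ and, for every $j\in R$, the $j$-safe mass is at least $Y-S_j>K/24>1$. This contradicts Lemma 1.

**Case 2: the bad ballots have mass greater than $K/2$.** If $s\le\sqrt\ell$, every set is light by Lemma 2(c). So here $s>\sqrt\ell$ and $b=1/\ln\ell$. We will find small, well-separated clusters of ballots and give each one its own dRep.

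We use the following estimate twice. Let $J$ be a uniform subset, of a given size at most $s$, of a set with at least $\ell/4$ elements. Then $\Pr[U\subseteq J]\le(4s/\ell)^{|U|}\le2^{-8|U|}$ for every set $U$. A union bound gives, for every $\Delta\subseteq R$,
$$\Pr\big[\,|J\cap\Delta|\ge|\Delta|/4\,\big]\le2^{|\Delta|}\,2^{-2|\Delta|}=2^{-|\Delta|}. \tag{7}$$

**Claim 3.** Let $\delta=\lceil\log_2\ell\rceil$. Every bad ballot $x$ satisfies $\nu(B(x,\delta))\ge b/4$.

*Proof of Claim 3.* Let $t=x\oplus J$ be uniform in $B(x,s)$. Since $x$ is bad, $\mathbb E\,\nu(B(t,s))\ge b/2$.

For a ballot $y$, put $\Delta=x\oplus y$. Then $d(t,y)=|J|+|\Delta|-2|J\cap\Delta|$. So $d(t,y)\le s$ requires $|J|\le s-|\Delta|/2$ or $|J\cap\Delta|\ge|\Delta|/4$. The first event has probability at most $2^{-|\Delta|}$, because $\binom\ell{i-1}\le\frac14\binom\ell i$ for $i\le s$. The second has the same bound by (7), after conditioning on $|J|$.

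Therefore $b/2\le\nu(B(x,\delta))+2K/\ell$. Finally, $2K/\ell\le b/4$ for large $k$. ∎

*Finding the clusters.* Let $I=2\lceil\log_2(4K/b)\rceil$. For bad $x$, the masses $\nu(B(x,20^i\delta))$ with $0\le i\le I$ are nondecreasing and lie in $[b/4,K]$. They more than double in at most half of the $I$ steps. By averaging, there are a radius $a=20^i\delta$ with $i<I$ and a set $X$ of bad ballots with $\nu(X)\ge K/4$ such that
$$\nu(B(x,20a))\le2\nu(B(x,a))\qquad\text{for all }x\in X.$$
As $I=O(\log\log\ell)$, the radius $a$ is polylogarithmic in $\ell$. Hence $3a\le s$ for large $k$.

Let $Z\subseteq X$ be maximal with pairwise distances greater than $20a$. The balls $B(z,20a)$ with $z\in Z$ cover $X$. So the disjoint clusters $U_z=B(z,a)$ have total mass at least $K/8=25$. Each has mass at least $b/4$ by Claim 3, and less than 3 by Lemma 2(c). It follows that $|Z|=O(\log\ell)\le\lambda$, and that $Z$ splits into two parts $Z_1,Z_2$, each with total cluster mass at least 3.

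Let $z^*$ be the set of proposals approved by more than half of the mass of $U_z$. On each element of $z\oplus z^*$, at least half of that mass disagrees with $z$, so $d(z,z^*)\le2a$. Consequently
$$U_z\subseteq B(z^*,3a),\qquad|z^*|\le2g,\qquad d(y^*,z^*)>16a\quad\text{for distinct }y,z\in Z.$$

*Choosing the dReps.* Split $R$ as evenly as possible into $Q_1$ and $Q_2$. For $z\in Z_c$, the set $Q_c\setminus z^*$ has at least $\ell/4$ elements. Let $J_z$ be a uniform subset of it of size $s-3a$, and put $t_z=z^*\cup J_z$. Then $t_z$ attracts all of $U_z$.

By (7) and a union bound over $O(\log^2\ell)$ pairs, we can fix the sets $J_z$ so that $|J_z\cap(y^*\oplus z^*)|<d(y^*,z^*)/4$ for all distinct $y,z\in Z$. Then
$$d(t_z,y^*)>s-3a+d(y^*,z^*)/2>s+5a,$$
so $t_z$ attracts no ballot of $U_y$. Each cluster is thus attracted only by its own dRep.

Finally, let $j\in Q_1$; the other case is symmetric. The clusters with $j\in z^*$ have total mass at most 2, since the marginal of $j$ is at most 1. For every other $z\in Z_2$ we have $j\notin t_z$, so all of $U_z$ is $j$-safe. The $j$-safe mass is therefore at least $3-2=1$ for every $j$. This contradicts Lemma 1 and completes the proof. ∎

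We can now read off the asymptotic rows of the table in Section 1.1.

**Corollary 1.** Let $k\to\infty$.

(a) If $\lambda=\lfloor k^a\rfloor$ for a fixed non-integer $a>0$, then $\rho(k,\lambda)=(1+o(1))\,k/(\lceil a\rceil+1)$.

(b) If $\lambda=\lfloor2^{ck}\rfloor$ for a fixed $c\in(0,1)$, then $\Phi(k,\lambda)\to1+1/H^{-1}(c)$.

(c) If $\rho(k,\lambda)=O(1)$, then $\lambda=2^{\Omega(k)}$.

*Proof.* In (a), for large $k$ we have $h=\lceil a\rceil$ and $W(h+1)/\lambda=\Theta(k^{h-a})$. This quotient exceeds 1 and is $o(k)$. So $r^*=h+1$, and Theorem 4 applies.

In (b), let $\alpha=H^{-1}(c)$. The entropy estimate for binomial coefficients gives $h/k\to\alpha$, so (2) gives the upper bound. Fix $\beta\in(\alpha,1/2)$ and put $m=\lceil\beta k\rceil$. For large $k$, we have $m\ge h+1$ and $W(m)\ge\binom{k+1}{m-1}/m\ge\lambda$. Hence $r^*\le m$ and $\Phi\ge1+(k+1)/m$. Now let $\beta\downarrow\alpha$.

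In (c), we may assume $\lambda<2^k$. Theorem 2 and (2) give $h=\Omega(k)$, and $\lambda\ge V(k,h-1)\ge2^{h-1}$. ∎

Our last construction shows that Theorem 5 needs its additive term. Unlike Theorem 2, it relies on the requirement that a guarantee hold under every delegation.

**Proposition 6.** Fix $c\in(0,1)$ and let $\lambda=\lfloor2^{ck}\rfloor$. Then $\rho(k,\lambda)\ge\Phi(k,\lambda)+\frac13-o(1)$ as $k\to\infty$.

*Proof.* Fix $\beta\in(H^{-1}(c),1/2)$ and a small rational $\varepsilon>0$. Put $m=\lceil\beta k\rceil$ and $\sigma=\frac13-\varepsilon$. Let $R$ be the disjoint union of $\{1,2\}$ and a set $Q$ of size $k+1$, so $s=1$. There is one hidden proposal $w$, which everyone approves. The electorate has two parts, whose rational masses are scaled to numbers of voters.

- The four *special* ballots, namely the subsets of $\{1,2\}$, each have mass $\sigma$.
- The *crowd* has mass $(k+1)/m$, and its intersections with $Q$ are uniformly distributed over the sets of size $m$. A portion of mass $1-2\sigma$ approves both 1 and 2, and the rest approves neither.

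All marginals equal 1. A dRep attracts at most $k+4$ distinct ballots, and $\binom{k+1}m/\lambda$ grows exponentially. So for large $k$, any $\lambda$ dReps attract crowd mass at most $\varepsilon$.

Suppose that at most $\lambda$ dReps elect $w$ under every delegation. For $j\in R$, let $n_j$ count the special ballots that are attracted, but by no dRep approving $j$. Let $q_j$ be the crowd mass approving $j$. Consider the delegation in which every voter chooses a dRep approving $j$ whenever she can. The lead of $w$ over $j$ is then at most $n_j\sigma+2\varepsilon-q_j$, so this quantity must be nonnegative.

For $j\in Q$ we have $q_j=1$, which forces $n_j=4$. Hence the ballot $\{1,2\}$ is attracted by a dRep $t$ that approves nothing in $Q$. Since $s=1$, this dRep approves 1 or 2, say 1. It attracts three special ballots, so $n_1\le1$. But then
$$n_1\sigma+2\varepsilon-q_1\le3\sigma+2\varepsilon-1<0,$$
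a contradiction.

Thus $\rho(k,\lambda)\ge4\sigma+(k+1)/m$ for large $k$. Let $\varepsilon\downarrow0$ and $\beta\downarrow H^{-1}(c)$, and compare with Corollary 1(b). ∎

## 4 Discussion and Future Directions

The two guarantees of Amanatidis et al. for coherent instances can be improved only by constant factors. The single-dRep ratio goes down to $\max\{3,k+2\}$, and for $k\ge4$ the number of dReps needed for optimality goes down to $2^k$. Between these extremes, a reluctant electorate needs exponentially many dReps for any constant ratio, even when the dReps are fully informed and cooperative. The lower bounds apply to general instances as well, while our upper bounds use coherence.

Several questions remain open.

- For $k\in\{1,2,3\}$, we do not determine the number of dReps needed for optimality. It lies between $2^k$ and $2^{k+1}$.
- The equality $\rho=\Phi$ holds up to $\lambda=2^{\Omega(\sqrt k\log k)}$ and fails at $\lambda=\lfloor2^{ck}\rfloor$ for fixed $c\in(0,1)$ and large $k$. We do not know where it first fails.
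- Proposition 6 exploits the voters' freedom to choose among acceptable dReps. It would be interesting to know whether $\Phi$ is exact for large $k$ and all $\lambda<2^k$ when every voter chooses a closest one.
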